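# Shaping a Q-Learner from Trajectories Requires Exhaustive Search, Even in a Twelve-State Game

Claude

*Autonomous unpublished manuscript*

## Abstract

An opponent shaper tries to steer the learning of its co-players. Fung et al. gave the first sample complexity bounds for this task. When the shaper observes only trajectories, their bound grows like $(|S||A|)^{2nh}$, for $n$ players and $h$ steps per meta-episode. The bound makes no use of how the opponents learn, so one might expect a polynomial dependence on $h$ against a known Q-learning rule in a small game. We show that this is impossible.

For every constant step size and exploration rate below one, we construct a two-player game with twelve states and at most two actions per state. In it, every algorithm needs $2^{T-O(\sqrt T)}$ meta-episodes, where $T$ is the number of inner episodes per meta-episode. The inner horizon does not depend on $T$, only three numbers are unknown, and the shaper makes just $T$ binary decisions. The proof turns four entries of the opponent's Q-table into a combination lock of arbitrary length.

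Conversely, in every game where the shaper makes at most $D$ decisions, $|A|^D$ meta-episodes suffice up to a factor polynomial in the horizon and the size of the game. The optimal growth rate is therefore $|A|$ per decision.

## 1 Introduction

Opponent shaping methods choose actions for their effect on what other agents learn [4]. Model-Free Opponent Shaping (M-FOS) [12] treats this as a *meta-game*, in which one step is a whole episode of an *inner* game. Fung et al. [5] analyse a tabular variant, R-FOS, against tabular Q-learners. In their *Case I* the shaper sees the opponents' Q-tables. In their *Case II* it sees past states and actions.

For Case II, with grid size $\lambda$, accuracy $\varepsilon$ and meta-discount $\gamma$, they obtain the sample complexity

$$
\tilde O\!\left(\frac{(|S||A|)^{2nh}\,\bigl(2\sqrt{|S||A|}/\lambda+1\bigr)^{|S||A|}}{\varepsilon^3(1-\gamma)^6}\right).
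$$

They give no lower bound, and there is good reason to suspect the exponential in $h$. R-FOS treats all histories as unrelated states. Yet in a game of fixed size, a Q-learner's response to every history is determined by a fixed number of parameters, and each greedy action reveals a linear inequality in them. It is natural to expect some form of binary search to succeed.

We show that no method does. In the worst case, the shaper must try essentially all of its action sequences. The paper makes three contributions.

1. We show that ordinary Q-learning updates on a cycle of $2|A|$ states implement a combination lock of any length (Lemma 4.5).
2. We deduce a lower bound of $|A|^{T-O(\sqrt T)}$ meta-episodes in a two-player game of fixed size (Theorem 4.9). It holds if only the opponent's initial table is unknown, and also if only its rewards are unknown.
3. We prove a matching upper bound (Theorem 4.10). For learning a near-optimal meta-policy, the factor $(|S||A|)^{2nh}$ can be replaced by $|A|^h$ times a polynomial, and the grid factor can be removed. The base $|A|$ cannot be lowered (Proposition 4.11).

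## 2 Related Work

**Strategising against learners:** Arslantas et al. [2] study how to exploit Q-learners when the payoffs are known, so that their tables can be tracked. For unknown payoffs, Zhang et al. [17] show that an arbitrary no-regret learner cannot be steered. They obtain positive results for restricted learning rules by recovering the payoff structure. Our result shows that complete knowledge of a standard rule need not make steering efficient.

**Lower bounds against adaptive opponents:** The closest results are those of Brown et al. [3] and Ananthakrishnan et al. [1]. The first is exponential in the number of actions, against mean-based learners. The second is exponential in the inverse accuracy, against fictitious play. Both concern Stackelberg strategies, and both use games of growing size. The lower bounds for Markov games in [11, 14] use opponents designed for the proof. To our knowledge, no bound exponential in the horizon was known for shaping a standard learner in a game of fixed size.

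**Techniques:** Combination locks are a classical source of lower bounds [9, 10], normally with new states for each letter. Storing a word in finitely many real numbers goes back at least to Rabin [15], and sign alternation is a familiar tool for cyclic systems [13]. We use Wiewiora's equivalence between initial tables and potential-based rewards [16]. Our upper bound combines the random trajectory method of Kearns et al. [8] with sign-pattern counting as in [6]. The main new ingredient is the lock in Steps 1–3.

## 3 Background

### 3.1 Stochastic Game

The inner game has $n$ players and a finite state set $S$. In each state, each player has between one and $|A|$ actions, where $|A|\ge2$. There is an initial distribution, a transition kernel, and a deterministic reward $r^i(s,\mathbf a)$ for each player $i$. An inner episode lasts $H$ steps.

Player 1 is the shaper. Its rewards are nonnegative and total at most 1 per inner episode.

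### 3.2 Tabular Q-Learning

Each opponent $i$ keeps a table $Q^i$ over states and its own actions. With probability $\xi$ it plays a uniformly random action. Otherwise it plays the greedy action, breaking ties in a fixed order. After playing $b$ in $s$ and reaching $s'$, it sets

$$
Q^i(s,b)\leftarrow(1-\eta)\,Q^i(s,b)+\eta\Bigl(r^i(s,\mathbf a)+\gamma_0\max_{b'}Q^i(s',b')\Bigr).\tag{1}
$$

At step $H$ the maximum is omitted.

### 3.3 Shaping from Trajectories

A *meta-episode* consists of $T$ inner episodes, so it has $h=HT$ steps. The tables persist between inner episodes. They are reset to the same initial values between meta-episodes.

A *meta-policy* $\pi$ maps the states and joint actions of earlier inner episodes to the next inner policy, which may be stochastic. Its value is $V(\pi)=\mathbb E\sum_{t=1}^T\gamma^{t-1}G_t$, where $G_t$ is the shaper's return in inner episode $t$. It is *$\varepsilon$-optimal* if $V(\pi)\ge V^*-\varepsilon$, where $V^*=\max_{\pi'}V(\pi')$.

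An *algorithm* plays meta-policies $\pi_1,\pi_2,\dots$ in successive meta-episodes. It chooses each from its earlier observations and private randomness. A policy returned after $N-1$ meta-episodes counts as $\pi_N$.

### 3.4 Primitive Matrices

A vector is *positive* if all its coordinates are strictly positive, and *negative* if all are strictly negative. A nonnegative square matrix is *primitive* if its directed graph is strongly connected and its cycle lengths have greatest common divisor 1.

We use the Perron–Frobenius theorem [7, Chapter 8] in the following form. If a primitive matrix $M$ has a positive left or right eigenvector with eigenvalue $\rho$, then $\rho^{-\ell}M^\ell\to zy^\top$ as $\ell\to\infty$. Here $z$ and $y$ are positive right and left eigenvectors for $\rho$, each unique up to scale.

## 4 Sample Complexity Analysis with an Arbitrary Meta-Agent

The analysis has six steps. All proofs are in the appendix.

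1. We build a game in which the shaper's choices apply linear maps to part of the opponent's table.
2. We find sets of tables that a wrong choice makes positive for ever.
3. We chain these sets to hide a word.
4. We show that a near-optimal shaper must enter the word.
5. We deduce the lower bound.
6. We prove the matching upper bound.

### 4.1 Assumptions

**Assumption 4.1.** The shaper knows the rule (1), the tie-breaking order, and the parameters $\eta\in(0,1)$, $\gamma_0\in(0,1]$ and $\xi\in[0,1)$.

This includes the inner discount $\gamma_0=1$ of [5] and the greedy opponent ($\xi=0$) of its experiments.

**Assumption 4.2.** The shaper observes the states, all actions and its own rewards. It does not observe the opponents' tables or rewards.

**Assumption 4.3** (lower bounds only). The meta-discount satisfies $1-1/T\le\gamma\le1$, so that $\gamma^{T-1}\ge1/e$.

### 4.2 Step 1: The Ring Game

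Let $m=2|A|$, and call $0,\dots,|A|-1$ *letters*. The ring game has two players and a parameter $p\in(0,1)$. An inner episode starts in the state `gate` with probability $p$, and otherwise in the state `dial`.

| State | Who chooses | What happens |
|---|---|---|
| `dial` | shaper | Letter $a$ leads through its own corridor of $2a+1$ states to ring node $2a$. |
| `gate` | shaper | `pass` pays the shaper $\xi/2$ and leads to `sink`. `ask` leads to `choice`. |
| `choice` | opponent | `accept` pays the shaper 1 and leads to `sink`. `refuse` leads to ring node 0. |
| ring node $j\in\mathbb Z_m$ | nobody | The next state is node $j+1$. |
| `sink` | nobody | The state is absorbing. |

A player who does not choose has a single action. All other rewards, including all of the opponent's, are zero. There are $|A|^2+2|A|+4$ states, which is twelve when $|A|=2$.

Let $w=(w_0,\dots,w_{m-1})$ be the opponent's Q-values on the ring, and put

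$$\beta=1-\eta,\qquad c=\eta\gamma_0.$$

A visit to node $j$ before step $H$ applies the map $E_j$ that replaces $w_j$ by $\beta w_j+cw_{j+1}$.

We take $H\equiv3\pmod m$ with $H>m$. The corridors ensure that an episode on the ring is at node $t-3$ at step $t$. Its last step is therefore at node 0, and applies $F=\operatorname{diag}(\beta,1,\dots,1)$. So entering the letter $a$ applies the invertible map

$$
M_a=F\,\underbrace{E_{m-1}\cdots E_{2a+1}E_{2a}}_{\ell_a=H-3-2a\text{ factors}},
$$

with indices running cyclically. A refused request applies $M_0$, and we count it as the letter 0. Other episodes leave $w$ unchanged. The letters entered so far form the *word* of the meta-episode.

Each $M_a$ maps positive vectors to positive vectors, and negative vectors to negative vectors.

### 4.3 Step 2: A Key for Each Letter

Call $w$ *alternating* if $(-1)^jw_j>0$ for all $j$.

**Lemma 4.4.** *There is a horizon $H$, depending only on $|A|$, $\eta$ and $\gamma_0$, with the following property. Each letter $a$ has a set $\mathcal K_a$ of alternating vectors, closed under positive scaling, such that:*

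1. *$M_a^{-1}w\in\mathcal K_a$ for every alternating $w$;*
2. *$M_bw$ is positive for every $w\in\mathcal K_a$ and every letter $b\ne a$;*
3. *$M_ao_a$ is negative for some $o_a\in\mathcal K_a$.*

As an illustration, take $m=4$, $\eta=1/2$ and $\gamma_0=1$. The set $\mathcal K_0$ surrounds a vector close to $(1,-0.648,0.420,-0.272)$. A walk from node 0 shrinks this vector and restores its alternating signs after every lap. A walk from node 2 drives all four values towards approximately $+0.083$.

From now on, $H$ is fixed as in Lemma 4.4.

### 4.4 Step 3: Hiding a Word

Fix $1\le k\le T$. For a *secret* $\sigma\in\{0,\dots,|A|-1\}^k$, let $w^\sigma$ be the positive multiple of

$$M_{\sigma_1}^{-1}M_{\sigma_2}^{-1}\cdots M_{\sigma_{k-1}}^{-1}\,o_{\sigma_k}$$

with $w^\sigma_1=-\theta$. The displayed vector is alternating by Lemma 4.4, so this is well defined. The constant $\theta>0$ is common to all secrets and may be arbitrarily small.

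**Lemma 4.5.** *Start the ring at $w^\sigma$ and enter a word $u$. The resulting vector is alternating if $u$ is a proper prefix of $\sigma$, negative if $u$ begins with $\sigma$, and positive otherwise.*

In particular, $w_0$ is positive both when the shaper is on the right track and when it has already failed. This is why partial progress cannot be observed.

Let $I_\sigma$ be the ring game with the following initial table. The ring holds $w^\sigma$, the entry $Q(\texttt{choice},\texttt{refuse})$ equals $\zeta$, and all other entries are zero. Only finitely many negative vectors $w$ arise in Lemma 4.5 over all secrets and all words of length at most $T$. We choose $\zeta>0$ so that $\beta\zeta+cw_0<0$ for all of them.

The secret can be moved from the table to the rewards.

**Lemma 4.6.** *There are instances $I'_\sigma$ that differ from one another only in the opponent's rewards, such that every meta-policy has the same distribution of observations in $I'_\sigma$ as in $I_\sigma$.*

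### 4.5 Step 4: The Value of the Word

Take an integer $g$ with $2\sqrt T\le g<T/3$, and set

$$
p=\frac gT,\qquad k=T-3g,\qquad \varepsilon=\frac{(1-\xi)g^2}{24T}.\tag{2}
$$

Let $\mathcal E_\sigma$ be the set of meta-episode histories whose word begins with $\sigma$. These sets are disjoint. Let $I_0$ be the reference environment in which the opponent's greedy action is always `refuse`.

**Lemma 4.7.** *Under every meta-policy, each history outside $\mathcal E_\sigma$ has the same probability in $I_\sigma$ as in $I_0$. Under every $\varepsilon$-optimal meta-policy for $I_\sigma$, the set $\mathcal E_\sigma$ has probability at least $1/(6T)$ in $I_\sigma$.*

### 4.6 Step 5: The Lower Bound

We use a standard guessing argument.

**Lemma 4.8.** *Let $(I_\sigma)_{\sigma\in\Sigma}$ and $I_0$ be environments with the same shaper rewards, and let $(\mathcal E_\sigma)$ be disjoint sets of histories. Suppose that both conclusions of Lemma 4.7 hold, with some $q>0$ in place of $1/(6T)$. Then for every algorithm and every $N$, some $\sigma$ satisfies*

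$$\Pr\nolimits_{I_\sigma}[\text{one of }\pi_1,\dots,\pi_N\text{ is }\varepsilon\text{-optimal}]\le\frac{(1+1/q)N}{|\Sigma|}.$$

Combining the lemmas gives our main result.

**Theorem 4.9.** *Fix $|A|\ge2$, $\eta$, $\gamma_0$ and $\xi$. There is an inner horizon $H$ such that the following holds for all integers $T,g\ge1$ with $2\sqrt T\le g<T/3$, and for $\varepsilon$ as in (2).*

*There is a family of two-player instances with $|A|^2+2|A|+4$ states, in which the shaper makes one decision per inner episode. For every algorithm and every $N$, some instance in the family satisfies*

$$
\Pr[\text{one of }\pi_1,\dots,\pi_N\text{ is }\varepsilon\text{-optimal}]\le\frac{7TN}{|A|^{T-3g}}.
$$

*The instances differ in only $2|A|-1$ real parameters. These can be placed either (a) in the opponent's initial table, or (b) in the opponent's rewards. Everything else may be known to the algorithm.*

With $g=\lceil2\sqrt T\rceil$, reaching the constant accuracy $(1-\xi)/6$ with probability $1/2$ takes $|A|^{T-O(\sqrt T)}$ meta-episodes. With $g=\kappa T$ for a constant $\kappa<1/3$, even the accuracy $(1-\xi)\kappa^2T/24$ takes at least $|A|^{(1-3\kappa)T}/(14T)$.

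### 4.7 Step 6: The Matching Upper Bound

Let $D\le h$ bound the number of steps in a meta-episode at which the shaper has more than one action.

**Theorem 4.10.** *Consider any inner game in which the initial distribution, the transitions, all rewards and the initial tables are unknown. For $\varepsilon\in(0,T]$ and $\delta\in(0,1)$, there is an algorithm that returns an $\varepsilon$-optimal meta-policy with probability at least $1-\delta$ after*

$$
\tilde O\!\left(|A|^{D}\cdot\frac{n^2hT^2|S|^2|A|^n}{\varepsilon^2}\right)
$$

*meta-episodes. Here $\tilde O$ hides logarithms of $|S|$, $|A|$, $h$, $1/\varepsilon$ and $1/\delta$.*

The ring game has $D=T$, so Theorems 4.9 and 4.10 have the same exponential rate. If the number of actions may grow, a much simpler example shows that the bound is also tight for $D=h$.

**Proposition 4.11.** *Let $\xi=0$, $H=1$ and $2\le h\le|A|+1$. There is a family of three-player games with one state in which finding a $1/6$-optimal meta-policy with probability $1/2$ requires $N\ge|A|^{h-1}/4$.*

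## 5 Results and Discussion

**The scaling law.** For Matching Pennies, Fung et al. predict and measure a factor of 16 for each additional step of history. Theorem 4.10 gives a factor of at most 2, up to polynomial terms, in every two-action game. The factor 16 thus describes R-FOS and not the shaping problem. Theorem 4.9 shows that a factor of 2 per decision is already necessary with twelve states.

**The success criterion.** The formal bound in [5] counts the meta-steps at which the current policy is not near-optimal. Our lower bounds apply to that count, since they concern the first meta-step of each meta-episode. Our upper bound concerns the value of the returned policy from the start of a meta-episode, and makes no claim about running time.

**Case I versus Case II.** In version (a), the initial table determines $\sigma$, because $\sigma$ is the only word of length $k$ that makes the ring negative. A Case I shaper who knows the family therefore needs no training at all. The entire cost comes from not seeing three numbers when $|A|=2$.

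**Conventions.** Theorem 4.9 is unaffected by several common changes to the model.

- Applying the updates in order at the end of each inner episode gives the same tables and actions in the ring game.
- If the learner bootstraps at step $H$, then $E_0$ replaces $F$. The proof of Lemma 4.4 still applies, because $E_0$ preserves positive and negative vectors and $E_0^{-1}$ preserves alternating ones.
- For a greedy opponent, the action sets can be made equal in all states. Take $\theta$ and $\zeta$ small, add duplicate actions, and give the opponent's duplicates the initial value $-1$. It never plays them.
- Dividing the shaper's rewards and $\varepsilon$ by the constant $H$ puts version (a) in the reward range $[0,1/H]$ of [5]. In version (b), the opponent's rewards take both signs.

**Limitations.** The lower bound is a worst-case statement about finely tuned instances. For rational $\eta$ and $\gamma_0$, the hidden numbers can be taken rational with $O(T)$ bits. This order is unavoidable: a family of $2^b$ instances can be solved in $2^b$ times polynomially many meta-episodes, by testing an optimal policy for each.

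In the ring game, exploration has an effect only at `choice`. We do not cover exploring opponents that have a choice in every state. Nor do we cover decaying step sizes, noisy rewards, freshly randomised initial tables, or softmax play at a fixed temperature. For games of fixed size we determine the optimal rate per decision, but not per inner step.

## 6 Conclusion

The exponential dependence on the horizon in the trajectory-based bound of Fung et al. is necessary, even against one Q-learner with a known update rule in a twelve-state game. Its base can be reduced to $|A|$ per decision of the shaper, and no further. Polynomial guarantees must therefore rest on something more than a small game and a known learner, such as additional observations or smoothness in the opponent's behaviour.

## References

[1] N. Ananthakrishnan, Y. Dagan, K. Yang. Learning local Stackelberg equilibria from repeated interactions with a learning agent. arXiv:2510.22471, 2025.

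[2] Y. Arslantas, E. Yuceel, M. O. Sayin. Strategizing against Q-learners: A control-theoretical approach. arXiv:2403.08906, 2024.

[3] W. Brown, J. Schneider, K. Vodrahalli. Is learning in games good for the learners? NeurIPS, 2023.

[4] J. Foerster et al. Learning with opponent-learning awareness. AAMAS, 2018.

[5] K. Fung, Q. Zhang, C. Lu, J. Wan, T. Willi, J. Foerster. Analysing the sample complexity of opponent shaping. AAMAS, 2024.

[6] P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18, 1995.

[7] R. Horn, C. Johnson. *Matrix Analysis*, 2nd edition. Cambridge University Press, 2013.

[8] M. Kearns, Y. Mansour, A. Ng. Approximate planning in large POMDPs via reusable trajectories. NeurIPS, 1999.

[9] S. Koenig, R. Simmons. Complexity analysis of real-time reinforcement learning. AAAI, 1993.

[10] A. Krishnamurthy, A. Agarwal, J. Langford. PAC reinforcement learning with rich observations. NeurIPS, 2016.

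[11] Q. Liu, Y. Wang, C. Jin. Learning Markov games with adversarial opponents: Efficient algorithms and fundamental limits. ICML, 2022.

[12] C. Lu, T. Willi, C. Schroeder de Witt, J. Foerster. Model-free opponent shaping. ICML, 2022.

[13] J. Mallet-Paret, H. L. Smith. The Poincaré–Bendixson theorem for monotone cyclic feedback systems. *Journal of Dynamics and Differential Equations* 2, 1990.

[14] T. Nguyen-Tang, R. Arora. Learning in Markov games with adaptive adversaries: Policy regret, fundamental barriers, and efficient algorithms. arXiv:2411.00707, 2024.

[15] M. O. Rabin. Probabilistic automata. *Information and Control* 6, 1963.

[16] E. Wiewiora. Potential-based shaping and Q-value initialization are equivalent. *JAIR* 19, 2003.

[17] Y. Zhang, Y.-A. Ma, E. Mazumdar. Learning to steer learners in games. arXiv:2502.20770, 2025.

# Appendix

## A Step 2: A Key for Each Letter

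**Proof of Lemma 4.4.**

*A single matrix describes every walk.* Let $R_jw=(w_j,w_{j+1},\dots,w_{j+m-1})$, with indices modulo $m$. Define

$$C(x_0,\dots,x_{m-1})=(x_1,\dots,x_{m-1},\ \beta x_0+cx_1).$$

Then $R_{j+1}E_j=CR_j$. Since $2a+\ell_a=H-3\equiv0\pmod m$, each $\ell_a$ is even and

$$M_a=F\,C^{\ell_a}R_{2a}.\tag{3}$$

*Two eigenvectors.* Let $\rho>0$ and $\mu\in(0,1)$ solve

$$\rho^m=\beta+c\rho,\qquad \mu^m=\beta-c\mu.$$

Both exist by the intermediate value theorem. Since $\mu^m<\beta<\rho^m$, we have $\mu<\rho$. Define

$$v=\bigl((-\mu)^j\bigr)_{j=0}^{m-1},\qquad f(x)=\beta\rho^{-m}x_0+\sum_{j=1}^{m-1}\rho^{-j}x_j.$$

As $m$ is even, substitution gives $Cv=-\mu v$ and $f(Cx)=\rho f(x)$. Hence $f(v)=0$.

*Entering at a wrong node makes $f$ positive.* Let $d\in\{2,4,\dots,m-2\}$. The first $m-d$ coordinates of $R_dv-\mu^dv$ vanish. For $0\le i<d$, its coordinate $m-d+i$ equals $(1-\mu^m)(-\mu)^i$. Using $f(v)=0$, we get

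$$
f(R_dv)=(1-\mu^m)\rho^{d-m}\sum_{i=0}^{d-1}\Bigl(-\frac\mu\rho\Bigr)^i
=(1-\mu^m)\rho^{d-m}\,\frac{1-(\mu/\rho)^d}{1+\mu/\rho}>0.
$$

By continuity, there is a closed cube $\mathcal B$ of positive radius, centred at $v$, such that every $x\in\mathcal B$ is alternating and satisfies $f(R_dx)>0$ for all these $d$. Since $f(v)=0$ and $f\ne0$, the cube contains a rational point $o$ with $f(o)<0$. Put

$$\mathcal K=\{tx:t>0,\ x\in\mathcal B\},\qquad \mathcal K_a=R_{2a}^{-1}\mathcal K,\qquad o_a=R_{2a}^{-1}o.$$

Even rotations preserve alternation, so each $\mathcal K_a$ consists of alternating vectors. None of these objects depends on $H$.

*Parts 2 and 3.* The graph of the nonnegative matrix $C$ has a cycle through all $m$ vertices and a cycle of length $m-1$. So $C$ is primitive, and $f$ is a positive left eigenvector. Hence $\rho^{-\ell}C^\ell x\to f(x)z$ for some positive vector $z$, uniformly on bounded sets.

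By compactness, $f(R_dx)$ is bounded away from zero on $\mathcal B$. So for all large $\ell$, the vector $C^\ell R_dx$ is positive for every $x\in\mathcal B$ and every $d$ as above. Likewise, $C^\ell o$ is negative for all large $\ell$. By (3),

$$M_bR_{2a}^{-1}x=FC^{\ell_b}R_{2b-2a}\,x,\qquad M_ao_a=FC^{\ell_a}o.$$

For $b\neq a$, the residue of $2b-2a$ modulo $m$ is one of the values $d$. Since $F$ preserves signs, parts 2 and 3 hold for all large $H$.

*Part 1.* Let $J=\operatorname{diag}(1,-1,\dots,1,-1)$ and $B=-JC^{-1}J$. Direct computation gives

$$Bu=\Bigl(\frac{cu_0+u_{m-1}}{\beta},\ u_0,\dots,u_{m-2}\Bigr).$$

This matrix is nonnegative. Its graph has a cycle through all vertices and a loop, so it is primitive. The positive vector $Jv=(\mu^j)_j$ is a right eigenvector with eigenvalue $1/\mu$. Hence $\mu^\ell JB^\ell\to vy^\top$ for some positive $y$.

As $v$ lies in the interior of $\mathcal B$, every column of $JB^\ell$ lies in $\mathcal K$ for all large $\ell$. As $\mathcal B$ is convex, $\mathcal K$ is closed under linear combinations with positive coefficients. If $x$ is alternating, then $Jx$ is positive. So for all large even $\ell$ and all alternating $x$,

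$$C^{-\ell}x=JB^\ell(Jx)\in\mathcal K.$$

The map $F^{-1}$ preserves alternation. Therefore, for all large $H$ and every alternating $w$,

$$M_a^{-1}w=R_{2a}^{-1}C^{-\ell_a}F^{-1}w\in\mathcal K_a.$$

All thresholds on $H$ depend only on $m$, $\beta$ and $c$. ∎

## B Step 3: Hiding a Word

**Proof of Lemma 4.5.** For $0\le j<k$, the vector after $\sigma_1\cdots\sigma_j$ is a positive multiple of

$$x^{(j)}=M_{\sigma_{j+1}}^{-1}\cdots M_{\sigma_{k-1}}^{-1}o_{\sigma_k},$$

where $x^{(k-1)}=o_{\sigma_k}$. By Lemma 4.4(1) and downward induction, $x^{(j)}\in\mathcal K_{\sigma_{j+1}}$. In particular, it is alternating.

If $u$ first differs from $\sigma$ at position $j+1\le k$, that letter makes the vector positive by Lemma 4.4(2). If $u$ begins with $\sigma$, its $k$-th letter makes the vector negative by Lemma 4.4(3). Later letters preserve either property. ∎

**Proof of Lemma 4.6.** We apply the transformation of [16], taking care of the time limit. Let $\Psi(j)=-w^\sigma_j$ at ring nodes $j\ne1$, and let $\Psi=0$ at all other states.

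Transitions are deterministic, so we may give the opponent the reward $\Psi(s)-\gamma_0\Psi(s')$ for a move from $s$ to $s'$. We also add $\Psi(s)$ to every initial entry in row $s$. The new initial table is $-\theta$ at node 1, $\zeta$ at (`choice`, `refuse`), and zero elsewhere. It does not depend on $\sigma$.

We claim that, along every history, row $s$ of the new table exceeds row $s$ of the old table $Q$ by exactly $\Psi(s)$. Suppose this holds before an update. Before step $H$, the new target in (1) is

$$\Psi(s)-\gamma_0\Psi(s')+\gamma_0\max_{b'}\bigl(Q(s',b')+\Psi(s')\bigr),$$

which is the old target plus $\Psi(s)$. At step $H$, the successor $s'$ is node 1 or `sink`, so $\Psi(s')=0$. The new target is then $\Psi(s)$ and the old one is 0. The claim follows by induction.

The greedy actions therefore agree after every history. ∎

## C Step 4: The Value of the Word

**Proof of Lemma 4.7.** The entries for `sink` and for (`choice`, `accept`) remain zero. A refusal performs

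$$Q(\texttt{choice},\texttt{refuse})\leftarrow\beta\,Q(\texttt{choice},\texttt{refuse})+cw_0,\tag{4}$$

where $w$ is the ring vector at the start of that inner episode.

Along a history outside $\mathcal E_\sigma$, Lemma 4.5 gives $w_0>0$ at the start of every inner episode. The entry in (4) starts at $\zeta>0$, so it stays positive. The greedy action is thus always `refuse`, which proves the first claim.

Call a request *successful* if it is made while the greedy action is `accept`. Passing earns $\xi/2$, as does an unsuccessful request in expectation. A successful request earns $1-\xi/2$ in expectation. Let $X$ be the number of successful requests, and let $V_0=\frac{p\xi}{2}\sum_{t=1}^T\gamma^{t-1}$. By Assumption 4.3, every meta-policy satisfies

$$\frac{1-\xi}{e}\,\mathbb EX\le V(\pi)-V_0\le(1-\xi)\,\mathbb EX\le(1-\xi)\,T\Pr[\mathcal E_\sigma].\tag{5}$$

Now consider a shaper who knows $\sigma$. Until it has entered $\sigma$, it passes at `gate` and plays the next letter at `dial`. Afterwards it asks at `gate` and plays 0 at `dial`.

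By Markov's inequality, with probability at least $1/2$, at most $2g$ of the first $T-g$ episodes start at `gate`. On this event at least $k$ of them start at `dial`, so $\sigma$ has been entered.

Conditionally on this event, the last $g$ episodes contain $pg=g^2/T$ requests in expectation. Each unsuccessful request is refused with probability $1-\xi/2>1/2$. The first refusal makes the entry in (4) negative, by the choice of $\zeta$. The entry then stays negative because the ring does, so all later requests are successful. Hence at most two requests are unsuccessful in expectation.

Since $g^2/T\ge4$, this shaper has

$$\mathbb EX\ge\frac12\Bigl(\frac{g^2}{T}-2\Bigr)\ge\frac{g^2}{4T}.$$

By (5) and $4e<12$, we get $V^*-V_0\ge2\varepsilon$. Every $\varepsilon$-optimal $\pi$ therefore satisfies $V(\pi)-V_0\ge\varepsilon\ge(1-\xi)/6$. Applying (5) again gives $\Pr[\mathcal E_\sigma]\ge1/(6T)$. ∎

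## D Step 5: The Lower Bound

**Proof of Lemma 4.8.** Taking complements shows that, under any meta-policy, $\mathcal E_\sigma$ has the same probability in $I_\sigma$ as in $I_0$. These sets are disjoint, so any one meta-policy is $\varepsilon$-optimal for at most $1/q$ secrets.

Run the algorithm for $N$ meta-episodes in $I_0$. Say that the run *touches* $\sigma$ if one of its histories lies in $\mathcal E_\sigma$, or if one of its policies is $\varepsilon$-optimal for $I_\sigma$. Every run touches at most $N+N/q$ secrets. So some $\sigma$ is touched with probability at most $(1+1/q)N/|\Sigma|$.

Conditionally on the algorithm's private randomness, every run that does not touch $\sigma$ has the same probability in $I_\sigma$ as in $I_0$. The same bound therefore holds in $I_\sigma$. ∎

**Proof of Theorem 4.9.** For (a), apply Lemmas 4.7 and 4.8 with $|\Sigma|=|A|^{T-3g}$ and $1+1/q=1+6T\le7T$. The instances differ only in the $2|A|-1$ numbers $w^\sigma_j$ with $j\ne1$. Version (b) follows from Lemma 4.6. ∎

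## E Step 6: The Matching Upper Bound

**Proof of Theorem 4.10.**

*Counting opponent behaviours.* List the opponents' rewards and initial tables in a vector $\phi\in\mathbb R^d$, where $d\le2n|S||A|^n$. Fix an opponent, a sequence of at most $h$ triples $(s,\mathbf a,s')$, and a guess of the maximising action in (1) for each triple. If the guesses are used in place of the maxima, every table entry becomes a linear form in $\phi$.

Collect the differences between entries in the same row, over all these choices. This gives

$$L\le2n|S||A|^2\bigl(|S|^2|A|^{n+1}\bigr)^h$$

linear forms. Suppose that $\phi$ and $\phi'$ give each form the same sign in $\{-,0,+\}$. Then they give the same greedy actions in every state after every history. This follows by induction along the history, because the common greedy actions so far are correct guesses for both vectors.

Let $\nu(L,d)$ be the largest number of sign patterns of $L$ linear forms on $\mathbb R^d$. A new form splits a sign cell into at most three parts, and only if the cell meets its kernel. Hence

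$$\nu(L,d)\le\nu(L-1,d)+2\nu(L-1,d-1),$$

and induction gives $\nu(L,d)\le(2L+1)^d$. The logarithm of the number of patterns is therefore $O(n^2h|S||A|^n\log(|S||A|))$.

*A finite set of policies.* The initial distribution, the transitions and the shaper's rewards comprise at most $3|S|^2|A|^n$ numbers in $[0,1]$. Divide $[0,1]$ into intervals of length at most $\alpha=\varepsilon/(8hT|S|)$. Put two instances in the same class if they have the same sign pattern and corresponding numbers lie in the same interval.

Run one meta-policy on two instances in the same class. The opponents act identically after equal histories. So the two histories can be coupled to differ with probability at most $h|S|\alpha$. On equal histories the returns differ by at most $h\alpha$, and otherwise by at most $T$. The two values thus differ by at most $hT|S|\alpha+h\alpha\le\varepsilon/4$.

Choose one instance from each class, and let $\Pi$ contain an optimal meta-policy for each chosen instance. Then $\Pi$ contains an $\varepsilon/2$-optimal policy for every instance, and

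$$\log|\Pi|=\tilde O(n^2h|S|^2|A|^n).$$

*Estimation.* Play uniformly at random for $N$ meta-episodes. For $\pi\in\Pi$ and one meta-episode, let $Z_\pi$ be the discounted return multiplied by the likelihood ratio of the shaper's actions under $\pi$ and under uniform play. The ratio is at most $|A|^D$, so

$$\mathbb EZ_\pi=V(\pi),\qquad 0\le Z_\pi\le T|A|^D,\qquad \mathbb EZ_\pi^2\le T^2|A|^D.$$

By Bernstein's inequality, the empirical mean of $Z_\pi$ differs from $V(\pi)$ by more than $\varepsilon/4$ with probability at most $2\exp\bigl(-N\varepsilon^2/(35T^2|A|^D)\bigr)$. Take

$$N=\bigl\lceil35\,T^2|A|^D\varepsilon^{-2}\ln(2|\Pi|/\delta)\bigr\rceil.$$

With probability at least $1-\delta$, all the estimates are accurate to $\varepsilon/4$. The policy with the largest estimate is then $\varepsilon$-optimal. ∎

**Proof of Proposition 4.11.** Here $T=h$. Let $k=h-1$ and $\sigma\in\{0,\dots,|A|-1\}^k$. Both opponents start from the zero table.

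Player 2 has actions $1,\dots,k$, breaks ties towards the lowest, and always receives $-1$. It therefore plays action $t$ in episode $t\le k$.

Player 3 chooses between `refuse` and `accept`, and breaks ties towards `refuse`. Accepting pays player 3 nothing and pays the shaper 1. Refusing pays the shaper nothing. If the shaper plays $a$ and player 2 plays $j$, refusing pays player 3

$$
r(a,j)=\begin{cases}1&a\ne\sigma_j,\\0&a=\sigma_j,\ j<k,\\-\beta^k&a=\sigma_j,\ j=k.\end{cases}
$$

No negative reward occurs before episode $k$, so player 3 refuses in episodes $1,\dots,k$. Its value for `refuse` is then $\eta\sum_{j=1}^k\beta^{k-j}r(a_j,j)$. A wrong letter contributes at least $\beta^{k-1}>\beta^k$ to the sum. So the value is negative exactly on the event $\mathcal E_\sigma=\{a_1\cdots a_k=\sigma\}$, and player 3 accepts in the last episode exactly on this event.

Thus $V(\pi)=\gamma^{T-1}\Pr[\mathcal E_\sigma]$, and a $1/6$-optimal policy has $\Pr[\mathcal E_\sigma]\ge1-e/6>1/2$. Apply Lemma 4.8 with $q=1/2$ and a reference environment in which player 3 always refuses. Because the last inequality is strict, each policy is $1/6$-optimal for at most one secret. A run therefore touches at most $2N$ secrets, and the success probability is at most $2N/|A|^{h-1}$. ∎
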